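# A QUASI-POLYNOMIAL ALGORITHM FOR MONOTONE ODE CONSTRAINED NETWORK PROBLEMS, WITH APPLICATIONS TO STATIONARY GAS TRANSPORT AND ARRIVAL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider networks in which the flow on each arc is a Hölder continuous function of the two end pressures, nondecreasing in the pressure at the tail and nonincreasing in the pressure at the head. Such laws arise from scalar ordinary differential equations (ODEs) that depend monotonically on the flow. We give a deterministic algorithm that globally minimizes the violation of flow conservation under pressure bounds, up to an error $\delta$. The number of operations and approximate evaluations of the laws is quasi-polynomial in the size of the problem and $\log(1/\delta)$. No convexity, potential structure, uniqueness or knowledge of flow directions is assumed. For each fixed choice of integer decisions, the algorithm yields globally $\delta$-optimal solutions in two cases: if objective and constraints are nonincreasing functions of the pressures, or if they are Lipschitz continuous and the network is anchored at nodes of fixed pressure. The core is a quasi-polynomial algorithm for fixed points of order-preserving $\ell_1$-contractions. We apply it to stationary gas transport with the Euler equation. It also solves the switching game ARRIVAL on $n$ vertices in time $2^{O(\log^2 n)}$, where the best earlier bound known to us is $2^{O(\sqrt n\log n)}$.

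## 1. Introduction

In this paper we bound the effort needed to solve the continuous part of mixed-integer network problems of the form

$$
\begin{aligned}
\min\quad & C(p,q,z)\\
\text{s.t.}\quad & G(p,q,z)\le 0,\\
& q_a=Q_a^z(p_u,p_v) && \forall\, a=(u,v)\in\mathcal A,\\
& \sum_{a\in \mathrm{out}(v)}q_a-\sum_{a\in \mathrm{in}(v)}q_a=b_v && \forall\, v\in\mathcal V,\\
& p\in P,\ z\in Z.
\end{aligned}\tag{1}
$$

The underlying directed graph has a set $\mathcal A$ of $m\ge1$ arcs. Its nodes are $n$ *junctions* $\mathcal V$ and possibly some *reservoirs*, at which the pressure is fixed and the supply is free. The junction pressures range over a box $P$, and $Z$ is a finite set of decisions.

Our structural assumption is that each *arc law* $Q_a^z$ is nondecreasing in its first argument and nonincreasing in its second. The main example is a scalar ODE

$$
\partial_s y(s)=f\big(s,q_a,y(s)\big),\qquad y(0)=p_u,\quad y(1)=p_v,\tag{2}
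$$

whose right-hand side decreases with the flow $q_a$. Such a law can only be evaluated approximately.

Habeck, Pfetsch and Ulbrich [10] solve ODE constrained network problems by spatial branch-and-bound, using discretizations that enclose the ODE solution. They prove finite termination, but no bound on the effort. Even for fixed $z$, their method branches on flow directions, flows and pressures, and these steps make up most of the branching in their experiments. We ask whether this search is necessary, and show that for monotone laws it can be replaced by a recursion of logarithmic depth.

In Section 2 we compute fixed points of order-preserving $\ell_1$-contractions with quasi-polynomially many operations (Theorem 2.5). In Section 3 we use this to minimize the violation of flow conservation over $P$ (Theorem 3.2). We then solve (1) with quasi-polynomial effort per element of $Z$, provided that $C$ and $G$ are nonincreasing functions of the pressures, or that they are Lipschitz continuous and the network is anchored (Corollary 3.5). Without some such condition no bound of this kind holds (Example 3.6). Sections 4 and 5 treat gas transport and ARRIVAL.

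The class (1) differs from that of [10] in both directions. We need no convexity, but we do not cover free continuous controls, such as compressors with a continuous operating range. The set $Z$ is enumerated. Our results are worst-case bounds, and we make no claim about practical running times.

### 1.1. Literature Review

Networks with monotone two-variable laws go back to Birkhoff and Kellogg [2]. Rheinboldt [15] treats them as M-functions and proves convergence of nonlinear Jacobi and Gauss–Seidel iterations. The speed of these iterations depends on a condition number that can be exponential in $n$. If each flow depends only on a difference of node potentials, the state solves a convex program, see Collins et al. [4]. The Euler equation with ram pressure is not of this form.

For gas networks, Gugat et al. [9] study existence and uniqueness of stationary states, and Srinivasan and Sundar [18] compute such states from a differential-algebraic formulation. For an algebraic pipe law, Singh and Kekatos [17] give a mixed-integer conic relaxation that is exact under restrictions on the cycles.

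The link between order preservation, mass conservation and $\ell_1$-nonexpansiveness is due to Crandall and Tartar [5]. Fixed points of $\ell_1$-contractions can be found by nested bisection, at a cost exponential in the dimension, see Fearnley et al. [7]. Haslebacher et al. [12], extending work of Chen et al. [3], show that polynomially many evaluations suffice, but their query points are not known to be efficiently computable.

ARRIVAL was introduced by Dohrau et al. [6]. Gärtner et al. [8] solve it in time $2^{O(\sqrt n\log n)}$. Haslebacher [11] obtains a quasi-polynomial bound for graphs of bounded treewidth and reduces ARRIVAL to an $\ell_1$-contraction. Section 5 uses the idea of his reduction. A recent preprint [13] gives a quasi-polynomial algorithm for turn-based stochastic mean-payoff games. Their operators are nonexpansive in the maximum norm, and we know of no reduction of our problem to them.

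Our method borrows two general ideas. Excess is moved in portions of decreasing size, as in the flow algorithm of Ahuja and Orlin [1]. The recursion exploits that one of two disjoint sets contains at most half of the nodes, as in the parity game algorithm of Parys [14]. The new ingredient is a Lipschitz continuous map, built from subproblems of half the dimension, that cancels surplus against deficit until essentially only one of them is left. This reduces the whole system to a single scalar equation.

## 2. Solution Method

Throughout, $\|\cdot\|$ is the $\ell_1$-norm and $\mathbb 1$ is the all-ones vector. Inequalities, maxima and positive parts of vectors are taken componentwise, and $\Pi_X$ is the componentwise projection onto a box $X$. In exponents, $\log n$ stands for $\max\{1,\log_2 n\}$.

**Assumption 1.** *The map $T\colon\mathbb R^n\to\mathbb R^n$ satisfies $T(x)\le T(y)$ whenever $x\le y$. Moreover, for a known integer $\kappa\ge2$,*
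$$\|T(x)-T(y)\|\le(1-1/\kappa)\,\|x-y\|\qquad\forall\,x,y\in\mathbb R^n.$$

The assumption is preserved if we subtract a constant from $T$, compose $T$ with a projection onto a box, or fix some coordinates and drop the corresponding components. The unique fixed point $x^*$ of any such map satisfies

$$\|x-x^*\|\le\kappa\,\|T(x)-x\|\qquad\forall\,x.\tag{3}$$

We define the *excess*, the *surplus* and the *deficit* by

$$e(x):=T(x)-x,\qquad \mu^+(x):=\|e(x)_+\|,\qquad \mu^-(x):=\|(-e(x))_+\|.$$

The map $e$ is 2-Lipschitz. For $x\le y$ we have $\mathbb 1^\top(T(y)-T(x))\le\|y-x\|=\mathbb 1^\top(y-x)$, and hence

$$x\le y\quad\Longrightarrow\quad \mathbb 1^\top e(y)\le \mathbb 1^\top e(x).\tag{4}$$

For $\underline y\le\overline y$ and $t\in\mathbb R$, let $\operatorname{Fix}(\underline y,\overline y,t)$ be the fixed point of

$$y\mapsto\Pi_{[\underline y,\overline y]}\big(T(y)-t\mathbb 1\big).$$

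Computing it is a problem of the same kind, whose dimension is the number of coordinates with $\underline y_v<\overline y_v$.

**Lemma 2.1.** *The point $y=\operatorname{Fix}(\underline y,\overline y,t)$ satisfies*
$$y_v>\underline y_v\ \Rightarrow\ e_v(y)\ge t,\qquad y_v<\overline y_v\ \Rightarrow\ e_v(y)\le t.\tag{5}$$
*If $y'=\operatorname{Fix}(\underline y',\overline y',t)$, then $\|y-y'\|\le\kappa\big(\|\underline y-\underline y'\|+\|\overline y-\overline y'\|\big)$.*

*Proof.* The number $y_v$ is the projection of $y_v+e_v(y)-t$ onto $[\underline y_v,\overline y_v]$, which gives (5). This projection is 1-Lipschitz in each endpoint of the interval. The second claim thus follows from (3), applied at $y$ to the map defining $y'$. ∎

Let $\nu:=\lfloor n/2\rfloor$, and let $\operatorname{med}(x)$ be the $(\nu+1)$-th largest component of $e(x)$. At most $\nu$ components are larger than $\operatorname{med}(x)$, and at most $\nu$ are smaller. For parameters $K\ge1$ and $\theta>0$ we define two *moves*:

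$$
\begin{aligned}
\operatorname{Up}_\theta(x)&:=\operatorname{Fix}\big(x,\ x+K\,(e(x)-\operatorname{med}(x)\mathbb 1)_+,\ 3\theta\big),\\
\operatorname{Down}(x)&:=\operatorname{Fix}\big(x-K\,(\operatorname{med}(x)\mathbb 1-e(x))_+,\ x,\ 0\big).
\end{aligned}
$$

Each move is a subproblem of dimension at most $\nu$. The interval of a coordinate shrinks to a point as its excess approaches the median. The moves are therefore continuous, although the set of free coordinates depends on $x$.

**Lemma 2.2.** *We have*
$$e(\operatorname{Up}_\theta(x))\ge\min\{e(x),3\theta\mathbb 1\},\qquad e(\operatorname{Down}(x))\le e(x)_+.\tag{6}$$
*Neither move increases $\mu^+$ or $\mu^-$. Each displaces $x$ by at most $\kappa\|e(x)\|$ and is Lipschitz continuous with constant $\Gamma:=6n\kappa K$.*

*Proof.* Let $y=\operatorname{Up}_\theta(x)$, so that $y\ge x$. If $y_v>x_v$, then $e_v(y)\ge3\theta$ by (5). If $y_v=x_v$, then $e_v(y)\ge e_v(x)$, because $T$ preserves order. This proves the first part of (6), which implies $\mu^-(y)\le\mu^-(x)$. Since $\mu^+=\mu^-+\mathbb 1^\top e$, (4) yields $\mu^+(y)\le\mu^+(x)$. The argument for $\operatorname{Down}$ is symmetric.

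One application of the contraction defining either move changes $x_v$ by at most $|e_v(x)|$. Hence (3) bounds the displacement.

Finally, $\operatorname{med}$ is 2-Lipschitz, so $e-\operatorname{med}\cdot\mathbb 1$ is $2(n+1)$-Lipschitz. By Lemma 2.1, the moves have Lipschitz constant $\kappa(2+2(n+1)K)\le\Gamma$. ∎

A *round* with threshold $\theta$ consists of $\nu+1$ moves $\operatorname{Up}_\theta$ followed by one move $\operatorname{Down}$. The upward moves either reduce the surplus or spread it over more than half of the coordinates. In the second case, the downward move can only push deficit onto coordinates that hold surplus, where the two cancel.

**Lemma 2.3.** *Suppose that $K\theta>\kappa\|e(x)\|$, and let $y$ result from $x$ by one round. Then*
$$\mu^-(y)=0\qquad\text{or}\qquad\mu^+(y)\le\max\{3n\theta,\ \mu^+(x)-\theta\}.$$

*Proof.* Let $x^0:=x$ and $x^{i+1}:=\operatorname{Up}_\theta(x^i)$. Put $w:=x^{\nu+1}$, so that $y=\operatorname{Down}(w)$. By Lemma 2.2, $\|e\|=\mu^++\mu^-$ does not increase. Every move of the round thus has displacement less than $K\theta$.

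*Case 1: $\operatorname{med}(w)\le2\theta$.* By (6), an excess larger than $2\theta$ remains so under $\operatorname{Up}_\theta$. Therefore $\operatorname{med}(x^i)\le2\theta$ for all $i$. The $\nu+2$ sets

$$H_i:=\{v: e_v(x^i)\ge3\theta\},\qquad i=0,\dots,\nu+1,$$

have at most $\nu$ elements each, and they are nested by (6). So $H_i=H_{i+1}$ for some $i$.

For $v\in H_i$, the interval of coordinate $v$ in the move from $x^i$ has length at least $K\theta$. Its upper end is not reached, and (5) gives $e_v(x^{i+1})\le3\theta$. For $v\notin H_i=H_{i+1}$, the same bound holds by definition. Hence $\mu^+(y)\le\mu^+(x^{i+1})\le3n\theta$.

*Case 2: $\operatorname{med}(w)>2\theta$.* Suppose that $\mu^-(y)>0$, and choose $v$ with $e_v(y)<0$. By (5), $y_v$ is at the lower end of its interval, so

$$K\big(\operatorname{med}(w)-e_v(w)\big)_+=|y_v-w_v|<K\theta.$$

It follows that $e_v(w)>\theta$. This surplus has disappeared in $y$, and by (6) the surplus of no other coordinate has grown. Thus $\mu^+(y)\le\mu^+(w)-\theta\le\mu^+(x)-\theta$. ∎

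### 2.1. Reduction to a Scalar Equation

Suppose that $T$ maps into a box $[\underline x,\overline x]$ with $\|\overline x-\underline x\|\le W$. We set

$$J:=\lceil\log_2(32n\kappa)\rceil,\qquad \rho:=2^{-J}W,\qquad K:=4n\kappa\,2^J,\qquad \theta_j:=\frac{2^{-j}W}{3n}.\tag{7}$$

Let $\Psi$ be the map that performs, for $j=1,\dots,J$ in turn, $3n$ rounds with threshold $\theta_j$. It is a composition of $N:=3nJ(\nu+2)$ moves. Consider the curve

$$y(s):=\Psi\big(\underline x+s(\overline x-\underline x)\big),\qquad s\in[0,1].$$

**Lemma 2.4.** *The function $\varphi(s):=\mathbb 1^\top e(y(s))$ is Lipschitz continuous with constant $2\Gamma^NW$. It satisfies $\varphi(0)\ge0\ge\varphi(1)$ and*
$$\|e(y(s))\|\le|\varphi(s)|+2\rho\qquad\forall\,s\in[0,1].$$

*Proof.* The Lipschitz constant follows from Lemma 2.2. Since $T$ maps into the box, $\mu^-(\underline x)=0$ and $\mu^+(\overline x)=0$. The moves preserve both properties, which gives the signs of $\varphi(0)$ and $\varphi(1)$.

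On the box we have $\|e\|\le W$, and the moves preserve this bound as well. As $K\theta_j\ge\frac43\kappa W$, Lemma 2.3 applies to every round. We claim that after stage $j$,

$$\mu^-=0\qquad\text{or}\qquad\mu^+\le2^{-j}W.$$

This holds for $j=0$, and once $\mu^-$ vanishes it stays zero. Otherwise, stage $j$ starts with $\mu^+\le6n\theta_j$. Its $3n$ rounds then lead to $\mu^-=0$ or to $\mu^+\le3n\theta_j=2^{-j}W$.

Thus $\min\{\mu^+,\mu^-\}\le\rho$ at $y(s)$. It remains to note that $\|e\|=|\mu^+-\mu^-|+2\min\{\mu^+,\mu^-\}$. ∎

A zero of $\varphi$ therefore gives an approximate fixed point, and we can look for one by bisection. To approximate $y(s)$, put $\eta':=\rho\,\Gamma^{-N}/4$ and carry out each move by a recursive call with accuracy $\eta'$. The starting point and the result of each move are rounded to multiples of the largest power of two not exceeding $\eta'/n$. We denote the outcome by $\tilde y(s)$.

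**Algorithm 1** Recursive bisection

*Input:* A map $T$ satisfying Assumption 1, a box $X=[\underline x,\overline x]$ and $\eta>0$.
*Output:* A point within distance $\eta$ of the fixed point of $\Pi_X\circ T$.

1. If $X$ is a single point, return it. Otherwise let $W$ be the least power of two with $W\ge\|\overline x-\underline x\|$.
2. If $W\le\eta$, return $\underline x$.
3. Replace $T$ by $\Pi_X\circ T$, choose the parameters (7), and set $s_0\leftarrow0$, $s_1\leftarrow1$.
4. While $s_1-s_0>2^{-J}\Gamma^{-N}$, let $s:=(s_0+s_1)/2$. Set $s_0\leftarrow s$ if $\mathbb 1^\top e(\tilde y(s))\ge0$, and $s_1\leftarrow s$ otherwise.
5. Set $X\leftarrow\{x\in X:\|x-\tilde y(s_0)\|_\infty\le W/(4n)\}$ and $W\leftarrow W/2$. Go to Step 2.

**Theorem 2.5.** *Under Assumption 1, Algorithm 1 is correct and uses at most*
$$\log_2\big(2+\|\overline x-\underline x\|/\eta\big)\cdot(n+\log_2\kappa)^{O(\log n)}$$
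*arithmetic operations and evaluations of $T$. If the input is rational and $T$ can be evaluated exactly in polynomial time, then all numbers that occur have polynomial length.*

*Proof.* We use induction on the dimension, the case of dimension zero being settled by Step 1. Call one execution of Steps 3–5 a *pass*. We show that each pass keeps the fixed point $x^*$ in $X$. Then Step 3 never changes the fixed point, Step 5 maintains $\|\overline x-\underline x\|\le W$, and the output is correct.

Each computed move adds an error of at most $2\eta'$ and amplifies earlier errors by at most $\Gamma$. Every computed iterate is therefore within

$$2\eta'\sum_{i=0}^N\Gamma^i\le4\eta'\,\Gamma^N=\rho$$

of the exact one. In particular, $|\mathbb 1^\top e(\tilde y(s))-\varphi(s)|\le2\rho$. Step 4 thus maintains $\varphi(s_0)\ge-2\rho$ and $\varphi(s_1)\le2\rho$.

When Step 4 ends, $|\varphi(s_0)-\varphi(s_1)|\le2\rho$, and so $|\varphi(s_0)|\le4\rho$. Lemma 2.4 gives $\|e(y(s_0))\|\le6\rho$. By (3),

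$$\|\tilde y(s_0)-x^*\|\le\rho+6\kappa\rho\le\frac{7W}{32n}<\frac{W}{4n}.$$

Hence $x^*$ remains in $X$.

For the complexity, let $\xi:=\log_2(n\kappa)$. Then $J$ and $\log_2\Gamma$ are $O(\xi)$, and $N=O(n^2\xi)$. A pass performs $O(n^2\xi^2)$ bisection steps with $N$ recursive calls each. At a computed iterate, $\|e\|\le W+2\rho$, so the box of a recursive call has $\ell_1$-diameter at most $K(n+1)(W+2\rho)$. The ratio of this bound to $\eta'$ is $2^{O(n^2\xi^2)}$, independently of $W$. Each recursive call thus makes $O(n^2\xi^2)$ passes.

Altogether, one pass causes $O(n^6\xi^5)$ passes in dimension at most $n/2$, and polynomially many further operations. The recursion has depth at most $1+\log_2n$. Evaluating the map of a subproblem takes one evaluation of the original map, and one shift and projection per level. This proves the bound.

Finally, the original map is only evaluated at points whose coordinates are those of rounded iterates. The length of these coordinates grows by $O(n^2\xi^2)$ bits per level. Each bound, threshold and function value on a level arises from such coordinates, the parameters (7) and the numbers of the preceding level by a bounded number of arithmetic operations and by selections. Up to a polynomial additive term, lengths therefore grow by a constant factor per level. Over $O(\log n)$ levels they remain polynomial. ∎

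## 3. Monotone Networks

We return to (1) and first fix $z$, which we omit from the notation. All pressure bounds and reservoir pressures lie in $[0,B]$ for a positive integer $B$.

**Assumption 2.** *Each law $Q_a\colon[0,B]^2\to\mathbb R$ is nondecreasing in the first and nonincreasing in the second argument. For known integers $r,\Lambda\ge1$ and all $\sigma\in(0,1]$, changing both arguments by at most $\sigma^r/\Lambda$ changes $Q_a$ by at most $\sigma$. A deterministic procedure evaluates $Q_a$ up to any requested error.*

We measure the size of a problem with tolerance $\delta\in(0,1]$ by

$$L:=n+m+r\log_2(2B\Lambda/\delta).$$

Approximate values of a monotone law need not be monotone. We repair this by a simple form of local monotonicity reconstruction, cf. Saks and Seshadhri [16].

**Lemma 3.1.** *Let $\sigma\in(0,1]$ and $h:=2^{-k}B\le\sigma^r/\Lambda$ with an integer $k\ge0$. There is a function $\tilde Q_a$ with the monotonicity properties of $Q_a$ that satisfies $|\tilde Q_a-Q_a|\le2\sigma$ and is $(3\sigma/h)$-Lipschitz in each argument. It can be evaluated exactly from $4(k+2)^2$ evaluations of $Q_a$ with error at most $\sigma$.*

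*Proof.* For $w\colon\{0,\dots,2^k\}\to\mathbb R$, put $w^\sharp(0):=w(0)$ and $w^\sharp(2^k):=\max\{w(0),w(2^k)\}$. For the midpoint $i$ of a dyadic interval $[i_0,i_1]$, let $w^\sharp(i)$ be the median of $w^\sharp(i_0)$, $w(i)$ and $w^\sharp(i_1)$. Then $w^\sharp$ is nondecreasing, and each of its values depends on at most $k+2$ values of $w$.

The operator $w\mapsto w^\sharp$ preserves order, commutes with adding constants and fixes nondecreasing functions. Hence, if $w$ is within $\sigma$ of a nondecreasing function, then so is $w^\sharp$.

Consider the table of approximate values of $Q_a$ on the grid of mesh $h$. Apply the operator along the second index, in reversed order, and then along the first. Since the operator preserves order, the second application keeps the monotonicity gained in the first. The resulting table is monotone and within $\sigma$ of $Q_a$, so neighboring entries differ by at most $3\sigma$. Its piecewise bilinear interpolant has the stated properties. ∎

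The *imbalance* of a junction $v$ is

$$E_v(p):=b_v+\sum_{a=(u,v)\in\mathrm{in}(v)}Q_a(p_u,p_v)-\sum_{a=(v,w)\in\mathrm{out}(v)}Q_a(p_v,p_w).$$

A *state* is a point $p\in P$ with $E(p)=0$. There may be no state, or many.

**Theorem 3.2.** *Under Assumption 2, one can compute a point $\hat p\in P$ such that*

1. $\|E(\hat p)\|\le\min_{p\in P}\|E(p)\|+\delta$, *and*
2. $\hat p\ge p$ *for every state $p$.*

*This takes $L^{O(\log n)}$ arithmetic operations and evaluations of arc laws, each with error $\delta/(12mn)$. For rational data and polynomial-time evaluation procedures, the running time is quasi-polynomial in $L$ and the encoding length of the data.*

*Proof.* Let $\sigma:=\delta/(12mn)$, and apply Lemma 3.1 with the least admissible $k$, which is polynomial in $L$. Let $\tilde E$ be the imbalance for the laws $\tilde Q_a$, and define

$$\hat E_v(p):=\tilde E_v(p)+2m\sigma+\sigma(1-p_v/B).$$

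On $P$ we then have

$$0\le\hat E_v-E_v\le5m\sigma.\tag{8}$$

Let $S\subseteq\mathcal V$, and suppose that $p'\ge p$ on $S$ and $p'\le p$ outside $S$. Passing from $p$ to $p'$ does not decrease the flow on arcs leaving $S$, and does not increase it on arcs entering $S$. Arcs within $S$ cancel in the sum over $S$. Therefore

$$\sum_{v\in S}\hat E_v(p')\le\sum_{v\in S}\hat E_v(p)-\frac\sigma B\sum_{v\in S}(p'_v-p_v).\tag{9}$$

Put $\tau:=h/(4m\sigma)$ and $T(p):=p+\tau\hat E(p)$ for $p\in P$. The function $\hat E_v$ is nondecreasing in $p_w$ for $w\ne v$. Its Lipschitz constant in $p_v$ is at most $3m\sigma/h+\sigma/B\le1/\tau$. Thus $T$ preserves order. For $p\le p'$, (9) with $S=\mathcal V$ gives

$$\|T(p')-T(p)\|=\mathbb 1^\top\big(T(p')-T(p)\big)\le(1-1/\kappa)\|p'-p\|,\qquad\kappa:=\frac{B}{\tau\sigma}=2^{k+2}m.$$

Changing one coordinate at a time extends this estimate to arbitrary pairs. So $T\circ\Pi_P$ satisfies Assumption 1. Let $x^*$ be the fixed point of $\Pi_P\circ T$ on $P$. By (5), $\hat E_v(x^*)$ can be positive only if $x_v^*$ is at its upper bound, and negative only if $x_v^*$ is at its lower bound.

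Given $p\in P$, let

$$S:=\{v: x_v^*>p_v\ \text{ or }\ \hat E_v(x^*)>0\}.$$

On $S$ we have $x^*\ge p$ and $\hat E(x^*)\ge0$. Outside $S$ both inequalities are reversed. By (9),

$$\|\hat E(x^*)_+\|=\sum_{v\in S}\hat E_v(x^*)\le\sum_{v\in S}\hat E_v(p)\le\|\hat E(p)_+\|.$$

The symmetric argument applies to the negative parts. Thus $x^*$ minimizes $\|\hat E\|$ over $P$, and (8) yields $\|E(x^*)\|\le\min_P\|E\|+10mn\sigma$.

If $p$ is a state, then $\hat E(p)\ge0$ by (8), so $\Pi_P(T(p))\ge p$. The iterates of $\Pi_P\circ T$ starting at $p$ therefore increase to $x^*$. Hence $p\le x^*$.

Use Theorem 2.5 to compute $y$ with $\|y-x^*\|\le h/2$, and set $\hat p:=\Pi_P(y+\frac h2\mathbb 1)$. Then $x^*\le\hat p\le x^*+h\mathbb 1$, which proves the second claim. Each flow at $\hat p$ differs from that at $x^*$ by at most $\sigma$. So $\|E(\hat p)\|\le\|E(x^*)\|+2m\sigma$, and the first claim follows. ∎

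### 3.1. Global Optimization

Following [10], we call $(p,q,z)$ with $p\in P$ and $z\in Z$ *$\delta$-feasible* if it violates each remaining constraint of (1) by at most $\delta$. It is *$\delta$-optimal* if, in addition, its objective value exceeds the optimal value by at most $\delta$. The optimal value of an infeasible problem is $\infty$. We assume that $C$ and $G$ can be evaluated exactly.

For general $C$ and $G$, we need to know that a point of small imbalance is close to the state.

**Definition 3.3.** *A law $Q$ is* coupling *if, for all $d\in(0,1]$ and all arguments,*

$$
\begin{aligned}
x'-x\ge d,\quad y'-y\le d/\Lambda\quad&\Longrightarrow\quad Q(x',y')\ge Q(x,y)+d/\Lambda,\\
y'-y\ge d,\quad x'-x\le d/\Lambda\quad&\Longrightarrow\quad Q(x',y')\le Q(x,y)-d/\Lambda.
\end{aligned}
$$

*A network is* anchored *if every law is coupling or $\Lambda$-Lipschitz in each argument, and every junction is joined to a reservoir by an undirected path of arcs with coupling laws.*

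**Lemma 3.4.** *Consider an anchored network satisfying Assumption 2, and let $\Theta:=2m\Lambda^2$ and $d\in(0,1]$. If $p,p'\in P$ satisfy $\|E(p)-E(p')\|<d\,\Theta^{-n}$, then $\|p-p'\|_\infty<d$.*

*Proof.* Suppose not. After exchanging $p$ and $p'$ if necessary, $p'_w-p_w\ge d$ for some $w$. The differences at the other $n-1$ junctions miss one of the $n$ intervals $(t/\Theta,t)$ with $t=d\,\Theta^{-j}$, $0\le j<n$. Fix such a $t$, and let $S:=\{v:p'_v-p_v\ge t\}$.

At all nodes outside $S$, including the reservoirs, the difference is at most $t/\Theta$. When we pass from $p$ to $p'$, each coupling arc with exactly one end in $S$ thus increases the net outflow of $S$ by at least $t/\Lambda$. There is at least one such arc. Any other arc decreases the net outflow by at most $\Lambda t/\Theta$. Therefore

$$\|E(p)-E(p')\|\ge\frac t\Lambda-\frac{m\Lambda t}{\Theta}=\frac{t}{2\Lambda}\ge d\,\Theta^{-n},$$

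a contradiction. ∎

**Corollary 3.5.** *Suppose that for each $z\in Z$, Assumption 2 and one of the following conditions hold:*

- *(a) $C$ and $G$ are independent of $q$ and nonincreasing in $p$;*
- *(b) the network is anchored, and $C$ and $G$ are $\Lambda$-Lipschitz in $(p,q)$ with respect to the maximum norm.*

*Then one can compute a $\delta$-optimal solution of (1), or establish its infeasibility, with $|Z|\cdot L^{O(\log n)}$ operations and evaluations. The laws are evaluated to a number of digits polynomial in $L$.*

*Proof.* Let $\sigma':=\delta/(2m\Lambda)$ and $d:=(\sigma')^r/\Lambda$. For each $z$, compute $\hat p$ by Theorem 3.2, with tolerance $\delta/2$ in case (a) and $d\,\Theta^{-n}/2$ in case (b). Compute $\hat q$ with $|\hat q_a-Q_a^z(\hat p_u,\hat p_v)|\le\sigma'$. Keep $(\hat p,\hat q,z)$ if it violates flow conservation and $G\le0$ by at most $\delta$. Return the best point kept, or "infeasible" if there is none.

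It suffices to show the following: if $(p,q,z)$ is feasible, then the point computed for $z$ is kept, and its objective value is at most $C(p,q,z)+\delta$.

In case (a), flow conservation is violated by at most $\delta/2+m\sigma'\le\delta$. Since $\hat p\ge p$, neither $C$ nor $G$ is larger at $\hat p$ than at $p$.

In case (b), Lemma 3.4 gives $\|\hat p-p\|_\infty<d\le\sigma'$, and Assumption 2 then gives $\|\hat q-q\|_\infty\le2\sigma'$. So $C$, $G$ and the flow balances change by at most $\delta$. ∎

The conditions (a) and (b) cannot simply be dropped.

**Example 3.6.** Take two junctions with $b=0$ and $P=[0,1]^2$, and no reservoir. Join them by two parallel arcs with the laws

$$Q_1(x,y)=x-y+\zeta(x),\qquad Q_2(x,y)=x-y-\zeta(x),$$

where $\zeta$ is 1-Lipschitz, and impose $q_1\ge3\delta$. For $\zeta=0$ there is no $\delta$-feasible point, because the laws and flow conservation, each relaxed by $\delta$, force $q_1\le3\delta/2$. If $\zeta$ is a hat function of height $3\delta$ on a subinterval of length $6\delta$, the problem is feasible. A deterministic algorithm needs $\lfloor1/(6\delta)\rfloor$ evaluations to distinguish these cases, which is exponential in $L$.

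### 3.2. Laws Given by Differential Equations

Let $F(q,x)$ denote the value $y(1)$ of the solution of the ODE in (2) with flow $q$ and $y(0)=x$. As in [10, Assumption 2], we access $F$ through enclosures $F^\ell\le F\le F^u$ of prescribed width.

**Lemma 3.7.** *Let $f\colon[0,1]\times\mathbb R^2\to\mathbb R$ be continuous and $\gamma$-Lipschitz in $y$. Suppose that for some $\omega\ge1$ we have $|f(s,0,0)|\le\omega$ and*
$$(q'-q)^r/\omega\ \le\ f(s,q,y)-f(s,q',y)\ \le\ \omega\,(q'-q)\qquad\text{whenever }0\le q'-q\le1.$$
*Let $\beta\ge\omega\exp(\gamma)$ be an integer. Then $F(Q(x,y),x)=y$ defines a coupling law satisfying Assumption 2 with $\Lambda=2\beta^2$. An evaluation with error $\sigma$ takes $O(\log(B\Lambda/\sigma))$ enclosures of width $\sigma^r/\beta$.*

*Proof.* The difference of two solutions satisfies a linear ODE. Its coefficient is bounded by $\gamma$ in absolute value, and its inhomogeneity is the change of $f$ due to the flow. Variation of constants gives, for $x\le x'$ and $0\le q'-q\le1$,

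$$
\begin{aligned}
(x'-x)/\beta&\le F(q,x')-F(q,x)\le\beta(x'-x),\\
(q'-q)^r/\beta&\le F(q,x)-F(q',x)\le\beta(q'-q).
\end{aligned}\tag{10}
$$

Thus $F(\cdot,x)$ is a decreasing $\beta$-Lipschitz bijection of $\mathbb R$, and $Q$ is well defined and monotone. For $q=Q(x,y)$ and $q'=Q(x',y')$ we have

$$F(q,x')-F(q',x')=F(q,x')-F(q,x)-(y'-y).\tag{11}$$

If both arguments change by at most $\sigma^r/\Lambda$, the right-hand side of (11) is at most $\sigma^r/\beta$ in absolute value. So $|q'-q|\le\sigma$. Under the first premise of Definition 3.3, the right-hand side is at least $d/(2\beta)$, whence $q'-q\ge d/\Lambda$. Under the second premise it is at most $-d/2$, whence $q-q'\ge d/\Lambda$.

Finally, $|F(0,0)|\le\beta$ and (10) imply $|Q|\le2B\Lambda$ on $[0,B]^2$. We bisect this range. If an enclosure of $F(q,x)$ contains $y$, then $|q-Q(x,y)|\le\sigma$. Otherwise it shows on which side of $q$ the value $Q(x,y)$ lies. ∎

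For such arcs, the point returned in Corollary 3.5 satisfies $|\hat p_v-F(\hat q_a,\hat p_u)|\le\beta\sigma'\le\delta$. This is the tolerance for ODE constraints used in [10].

**Remark 3.8.** Our bounds count enclosures, whose cost must be added. The accuracy required in Theorem 3.2 depends only polynomially on $\delta/(mn)$ for fixed $r$ and $\beta$, although the algorithm uses many more digits internally. Case (b) of Corollary 3.5 may require a number of correct digits that grows with $n$. A quasi-polynomial running time then calls for an ODE solver whose cost is polynomial in the number of digits.

## 4. Application – Stationary Gas Transport

Consider a pipe of length $\ell$, diameter $D$, cross-section $A$, friction coefficient $\lambda>0$ and slope $\chi$. Let $c$ be the speed of sound and $g$ the gravitational acceleration. After scaling the pipe to $[0,1]$, the stationary isothermal Euler equation of [10] becomes

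$$\partial_sy=-y\,\psi\Big(\frac{cq}{Ay}\Big),\qquad\psi(M):=\frac{k_1M|M|+k_2}{1-M^2},\qquad k_1:=\frac{\lambda\ell}{2D},\quad k_2:=\frac{g\chi\ell}{c^2}.\tag{12}$$

Besides pipes, we allow *ideal elements* with $p_v=\alpha_ap_u$ for a constant $\alpha_a>0$. These model open valves, bypasses and compressors at a given ratio. The decision $z$ selects the ratios and removes closed elements.

**Corollary 4.1.** *Consider (1) for a network of pipes and ideal elements with rational data, such that:*

- *every pipe satisfies $\lambda c^2\ge3Dg|\chi|$;*
- *all pressure bounds and reservoir pressures lie in $[p_{\min},B]$ with $p_{\min}>0$;*
- *$C$ and $G$ are Lipschitz continuous, and $G$ includes the subsonic condition $5c|q_a|\le4Ap_w$ at both ends $w$ of every pipe;*
- *for each $z$, every junction is connected to a reservoir, and the ideal elements form a forest with at most one reservoir per tree.*

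*Let $\delta\in(0,1]$ satisfy $\delta\le p_{\min}\min\{1,A\}/11$ for all pipes. Let $\Sigma$ be the sum of $\log_2(1/\delta)$, the largest value of $\lambda\ell/D$, and the encoding length of the data, including the Lipschitz constants. Then a $\delta$-optimal solution in the sense of [10] can be found, or infeasibility established, with $|Z|\cdot\Sigma^{O(\log n)}$ operations and ODE enclosures. The enclosures need a number of digits polynomial in $\Sigma$.*

*Proof.* The slope condition says that $|k_2|\le\frac23k_1$. Hence, for $|M|\le0.9$,

$$\psi'(M)=\frac{2(k_1|M|+k_2M)}{(1-M^2)^2}\ge\tfrac23k_1|M|,$$

and both $\psi$ and $\psi'$ are $O(k_1)$ there. Let $\bar\psi$ agree with $\psi$ on $[-0.9,0.9]$ and continue affinely with slope $k_1$ on both sides. Let $\bar y$ be the projection of $y$ onto $[p_{\min}/2,2B]$, and set

$$f(q,y):=-\bar y\,\bar\psi\big(cq/(A\bar y)\big).$$

Since $\bar\psi(M)-M\bar\psi'(M)=O(k_1)$ almost everywhere, $f$ is $O(k_1)$-Lipschitz in $y$. Moreover, $-\partial_qf=(c/A)\bar\psi'$ is bounded, and it is at least

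$$\frac{2ck_1}{3A}\min\Big\{1,\frac{c|q|}{2AB}\Big\}.$$

On at least half of any interval of length $\Delta\le1$ we have $|q|\ge\Delta/4$. So Lemma 3.7 applies with $r=2$ and with $\log\Lambda$ polynomial in $\Sigma$.

Solutions of a scalar autonomous ODE are monotone, so pressure and Mach number take their extreme values at the ends of a pipe. At a $\delta$-feasible point, the bound on $\delta$ therefore keeps each trajectory in the region $p_{\min}/2\le y\le2B$, $|M|\le0.9$. There $f$ agrees with (12). Hence the modification changes neither the feasible nor the $\delta$-feasible points.

Now fix $z$. In a tree of ideal elements that contains a reservoir, all pressures are determined, and we treat its nodes as reservoirs. In any other tree, all pressures are fixed multiples of the largest one, with factors in $(0,1]$. We contract such a tree to one junction and intersect the scaled pressure bounds. If any bounds are inconsistent, we discard $z$.

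The pipe laws now have the form $Q(\alpha x,\alpha'y)$. They satisfy Assumption 2 and are coupling for any integer constant of at least $\Lambda/\min\{\alpha,\alpha'\}$, and the logarithm of this number is polynomial in $\Sigma$. Thus the contracted network is anchored. The flows on ideal elements are signed sums of supplies and pipe flows, so eliminating them multiplies the Lipschitz constants of $C$ and $G$ by at most $m$. The proof of Corollary 3.5(b), which treats each $z$ separately, now gives the result. ∎

The network may have arbitrarily many cycles, compressors may lie on them, and no flow direction is prescribed.

**Remark 4.2.** A pipe with a check valve has the law $\max\{0,Q(x,y)\}$. A pipe fed through a pressure regulator with set point $p^{\mathrm{set}}$ has the law $\max\{0,Q(\min\{x,p^{\mathrm{set}}\},y)\}$. Both inherit Assumption 2 from $Q$. Theorem 3.2 therefore handles these devices without binary variables, although their laws are not coupling.

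## 5. Application – ARRIVAL

An instance of ARRIVAL consists of $n$ vertices and two terminals. Each vertex has an ordered pair of outgoing arcs and a directed path to some terminal. A token starts at a vertex $o$. It leaves each vertex alternately along the first and the second arc, beginning with the first. The task is to decide which terminal it reaches. This is the standard two-terminal form [8] of the problem in [6].

**Corollary 5.1.** *ARRIVAL can be solved deterministically in time $2^{O(\log^2n)}$.*

*Proof.* If the token uses some outgoing arc of $v$ at most $j$ times, then it leaves $v$ at most $2j+1$ times. An arc into a terminal is used at most once. By induction on the distance to the terminals, the number $p^*_v$ of departures from $v$ is at most $B:=2^{n+1}$.

Regard the vertices as junctions and the terminals as reservoirs of pressure zero. Let $P:=[0,B]^n$, $b_o:=1$, and $b_v:=0$ for $v\neq o$. The laws of the two arcs leaving $v$ depend only on $p_v$. They are the piecewise linear interpolants of $j\mapsto\lceil j/2\rceil$ and $j\mapsto\lfloor j/2\rfloor$ on the integers. Assumption 2 holds with $r=\Lambda=1$, and $p^*$ is a state.

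For $\delta=1/2$ we have $L=O(n)$. In time $2^{O(\log^2n)}$, Theorem 3.2 thus yields a point $\hat p\ge p^*$ with $\|E(\hat p)\|\le1/2$. The total flow into the terminals at $\hat p$ is

$$1-\mathbb 1^\top E(\hat p)\le3/2.$$

Since $\hat p\ge p^*$, the terminal reached by the token receives at least $1$. The other one receives at most $1/2$, so the two inflows decide the instance. ∎

## 6. Outlook

We have shown that the stationary equations of a network with monotone Hölder continuous laws can be solved under pressure bounds, or recognized as infeasible, with quasi-polynomially many operations and evaluations. Under the conditions of Corollary 3.5, only the enumeration of the integer decisions remains as a combinatorial search in (1).

We have not obtained a polynomial bound. By the proof of Corollary 5.1, a polynomial-time version of Theorem 3.2 would place ARRIVAL in P. It also remains open how to combine the method with branch-and-bound, so that partially fixed decisions and continuous operating ranges can be bounded without enumeration.
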